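# The Cost of Recovering a Büchi Automaton from Ultimately Periodic Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ω-regular language $L$ can be learned by learning a DFA for $L_\$=\{u\$v \mid uv^\omega\in L\}$ and converting it into a Büchi automaton. The conversion used for this purpose turns $n$ states into $O(n^5)$ states. We ask what the true exponent is, and prove that it is 3. A simple construction with $O(n^3)$ states is equivalent to the usual one on every conjecture of the learner. Our main result is that, for every $\varepsilon>0$, $n^{3-\varepsilon}$ states can be necessary, already over a binary alphabet. The proof also gives languages with a syntactic semigroup of size at most $n$ whose Büchi automata need $n^{2-\varepsilon}$ states. This determines the exponent in a question of Fleischer and Kufleitner.

## 1 Introduction

Learning assumptions for liveness properties requires a representation of infinite behaviors that a learner can handle. Farzan, Chen, Clarke, Tsay, and Wang [7] use the regular language $L_\$$ of Calbrix, Nivat, and Podelski [6], which lists the ultimately periodic words of $L$ with a marker between prefix and period. They run Angluin's algorithm [1] on $L_\$$ and convert its conjectures into Büchi automata for the teacher. A model checker that uses the learned assumption therefore works with the result of this conversion.

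For a DFA with $n$ states, the bound given in [7] is $n^3+n^5$. Yet in the experiments of the same paper, the DFAs and the Büchi automata have about the same size. How large must the Büchi automaton be in the worst case, whatever conversion is used?

Later work gives bounds for families of DFAs, which have a leading automaton with $n_0$ states for prefixes and progress automata with at most $n_1$ states for periods. The translations in [2, 12] have $O(n_0^2n_1^3)$ states, and Li, Chen, Zhang, and Liu [12] also give an over-approximation with $O(n_0^2n_1^2)$ states. For $L_\$$ these bounds are of order $n^5$ and $n^4$. We are not aware of an earlier superlinear lower bound.

The closest lower bound concerns semigroups. A recognizing semigroup of size $n$ yields a Büchi automaton with $n(n+1)$ states [14]. Fleischer and Kufleitner [8] proved that quadratic growth is unavoidable for *weak* recognition. They asked whether the same holds for *strong* recognition, which can be exponentially less succinct.

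We prove that the exponent is 3 for $L_\$$ and 2 for strong recognition. The upper bound comes from the observation that two of the five components of a state can be forgotten. For the lower bound, we must show that the other three are all needed. The difficulty is that independent requirements which multiply the size of a Büchi automaton tend to multiply the size of the DFA as well. We give three requirements whose costs essentially *add* in the DFA. It pays for one before the marker, for another only on periods containing few brackets, and for the last only on the remaining periods. A Büchi automaton has to pay for all three at once.

The main ingredient is the theorem of Balodis, Ben-David, Göös, Jain, and Kothari [4] on unambiguous DNFs. Göös, Kiefer, and Yuan [9] combined it with a lifting theorem [10] to show that unambiguous automata are hard to complement. From that line of work we borrow the replacement of variables by inner products. We cannot use the lifting theorem itself, since it loses a constant factor in the exponent that we want to determine. Instead we pump inside an abelian group, as Raskin [15] does for unary automata. Conditions on surviving tokens are familiar from other lower bounds, such as [11], and the method of adding up disjoint sets of recurrent states is used in [8].

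## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, and logarithms are binary. DFAs are complete, and $qv$ denotes the state reached from $q$ on the word $v$. Büchi automata are nondeterministic, and a run is accepting if it visits a final state infinitely often. The least number of states of a Büchi automaton for $L$ is $\mathrm{nba}(L)$. An ω-language $L$ is *prefix-independent* if $u\alpha\in L\iff\alpha\in L$ for all finite $u$ and infinite $\alpha$. For $L\subseteq\Sigma^\omega$, let

$$L_\$=\{u\$v\mid u\in\Sigma^*,\ v\in\Sigma^+,\ uv^\omega\in L\}.$$

Let $\mathcal A$ be a DFA that accepts a subset of $\Sigma^*\$\Sigma^+$, with initial state $q_0$ and final states $F$. For a state $q$ and $f\in F$, put

$$M_q=\{u\in\Sigma^*\mid q_0u=q\},\qquad N_{q,f}=\{v\in\Sigma^+\mid qv=q,\ q\$v=f,\ fv=f\}.$$

The language that the learner of [7] submits to its teacher is

$$\omega(\mathcal A)=\bigcup_{q,f}M_qN_{q,f}^\omega .$$

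**Theorem 1.** *(Calbrix, Nivat, and Podelski) [6]; see also [7, Section 3]. If $L$ is ω-regular, then $L_\$$ is regular, and $\omega(\mathcal A)=L$ for every DFA $\mathcal A$ accepting $L_\$$.*

The *width* of a DNF or CNF is the largest number of literals in a term or clause. A DNF is *unambiguous* if every assignment satisfies at most one term. We use the next result in the form stated in [9, Theorem 6].

**Theorem 2.** *(Balodis, Ben-David, Göös, Jain, and Kothari) [4] For every $k$ there is an unambiguous DNF of width at most $k$, in at most $\mathrm{poly}(k)$ variables, such that every equivalent CNF has width $\Omega(k^2/\mathrm{polylog}\,k)$.*

Pabbaraju [13] has since removed the polylogarithmic factor. We do not need this improvement.

## 3 A Cubic Construction

The usual automaton for $\omega(\mathcal A)$ stores $q$, $f$, and the three runs in the definition of $N_{q,f}$. It is enough to store the runs and to check that two of them merge infinitely often.

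Let $Q_0$ be the set of states of $\mathcal A$ reached by words in $\Sigma^*$, and $Q_1$ the set reached by words in $\Sigma^*\$\Sigma^*$. We may assume that $F\subseteq Q_1$.

**Theorem 3.** *For every DFA $\mathcal A$ accepting a subset of $\Sigma^*\$\Sigma^+$, a Büchi automaton for $\omega(\mathcal A)$ with at most $|Q_0|(1+|Q_1|+|Q_1|^2)$ states can be built in polynomial time.*

*Proof.* The state set is $Q_0\cup(Q_0\times F)\cup(Q_0\times Q_1\times Q_1)$. The initial state is $q_0$, and the final states are the pairs. On a letter $a\in\Sigma$:

- a state $q$ moves to $qa$, or to $(qa,f)$ for any $f\in F$;
- a triple $(q,s,s')$ moves to $(qa,sa,s'a)$, and also to $(qa,sa)$ if $sa=s'a\in F$;
- a pair $(q,f)$ has the same outgoing transitions as the triple $(q,f,q\$)$.

Consider $uv_1v_2\cdots$ with $u\in M_q$ and all $v_i\in N_{q,f}$. The nonempty word $uv_1$ leads from $q_0$ to $(q,f)$, and each later $v_i$ leads from $(q,f)$ to itself. Hence the word is accepted.

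Conversely, an accepting run visits some pair $(q,f)$ infinitely often. The word read before the first visit is in $M_q$. Let $v$ be the word read between two consecutive visits. The first two components always follow $\mathcal A$, so $qv=q$ and $fv=f$. Let $v'$ be the shortest nonempty prefix of $v$ after which the run is in some pair. Then $q\$v'=fv'$, and determinism gives $q\$v=fv=f$. Thus $v\in N_{q,f}$. □

The theorem does not assume that $\mathcal A$ accepts a language of the form $L_\$$. The construction can therefore replace the one in [7] without changing the language of any conjecture. The learner then returns an automaton with $O(n^3)$ states, where $n$ is the size of the minimal DFA for $L_\$$. The rest of the paper shows that no learner can guarantee a smaller exponent.

**Theorem 4.** *For every $\varepsilon>0$ and all sufficiently large $n$, the following hold.*

1. *There is an ω-regular $L\subseteq\{0,1\}^\omega$ such that $L_\$$ has a DFA with at most $n$ states and $\mathrm{nba}(L)\ge n^{3-\varepsilon}$.*
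2. *There is a prefix-independent ω-regular $L\subseteq\{0,1\}^\omega$ such that $L_\$$ has a DFA with at most $n$ states and $\mathrm{nba}(L)\ge n^{2-\varepsilon}$.*

The second exponent is also optimal. For a prefix-independent language, the minimal DFA for $L_\$$ has $|Q_0|=1$, so Theorem 3 gives $O(n^2)$ states.

## 4 Assignments Hidden in Vectors

Fix an even integer $m\ge2$. It will be chosen large in terms of $\varepsilon$. For a DNF with terms numbered $1,\dots,r$, let $P_i$ be the set of variables that occur positively in term $i$.

**Lemma 1.** *There are integers $k,r$ and an unambiguous DNF of width at most $k$ with $r$ satisfiable terms such that, with*

$$\rho=\lceil\log(mr)\rceil,\qquad \kappa=k+2\rho,\qquad h=m\kappa,$$

*every $P_i$ is nonempty and no set of fewer than $2h$ variables meets all the $P_i$.*

*Proof.* See Appendix A.1. □

Fix this DNF. A *node* is a pair $p=(j,i)\in[m]\times[r]$. We call $j$ its *track* and $i$ its *term*. Give the nodes distinct codes in $\mathbb F_2^\rho$.

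For each variable $x$ of the DNF, add a block $Y_x$ of $2\rho$ new variables, divided into two halves. Let $X$ be the set of all variables, old and new. For each term $i$, choose $x_i\in P_i$, and let $X_i$ consist of the variables of the term together with $Y_{x_i}$. Thus $|X_i|\le\kappa$. For a node $p$, define two vectors in $\mathbb F_2^{X_i}$:

- $\mathrm{in}_i(p)$ has the code of $p$ on the first half of $Y_{x_i}$, and zeros elsewhere;
- $\mathrm{out}_i(p)$ has the code of $p$ on the second half of $Y_{x_i}$, ones on $P_i$, and zeros elsewhere.

An assignment whose restriction to $X_i$ is $\mathrm{in}_i(p^-)+\mathrm{out}_i(p^+)$ satisfies term $i$. It also names a predecessor $p^-$ and a successor $p^+$.

We now introduce the only parameter that grows, an integer $b$. Put

$$G=\mathbb F_2^{bh},\qquad \ell=mbh,\qquad t=2^\ell=|G|^m .$$

From here on, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$ and on the DNF, but not on $b$. In particular, $|X|=O(1)$.

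**Lemma 2.** *For all sufficiently large $b$ there are linear maps $A_x:G\to G$, for $x\in X$, such that each image has at most $2^b$ elements and $A_R=\sum_{x\in R}A_x$ is invertible for every $R\subseteq X$ with $|R|\ge h$.*

*Proof.* See Appendix A.2. □

Two vectors $g,w\in G$ determine an assignment through the standard inner product:

$$\mathrm{val}(g,w)=(g\cdot A_xw)_{x\in X}\in\mathbb F_2^X .$$

**Definition 1.** *Let $H$ be a subspace of $G$ and $w\in G$. A term $i$ is* free *for $(H,w)$ if for all nodes $p^-,p^+$ there is $g\in H$ with*

$$\mathrm{val}(g,w)|_{X_i}=\mathrm{in}_i(p^-)+\mathrm{out}_i(p^+).$$

*The subspace $H$* blocks *$w$ if no term is free for $(H,w)$.*

**Lemma 3.** *A subspace $H$ blocks at most $2^{|X|}\,|G|/|H|$ vectors.*

*Proof.* Suppose that $H$ blocks $w$. Let $E=\{\mathrm{val}(g,w)\mid g\in H\}$, a subspace of $\mathbb F_2^X$, and let $I$ be the union of the supports of the vectors in $E^\perp$. Every vector that vanishes on $I$ belongs to $E^{\perp\perp}=E$.

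We claim that $|I|\ge2h$. Otherwise, fewer than $2h$ old variables $x$ satisfy $(\{x\}\cup Y_x)\cap I\neq\emptyset$. By Lemma 1, some $P_i$ contains none of them, so $P_i\cup Y_{x_i}$ is disjoint from $I$. Each vector $\mathrm{in}_i(p^-)+\mathrm{out}_i(p^+)$, extended by zeros, then belongs to $E$. This makes $i$ free, a contradiction.

A uniformly random vector of $E^\perp$ has expected weight $|I|/2\ge h$. Hence some vector of $E^\perp$ has a support $R$ of size at least $h$. For this $R$ we have $g\cdot A_Rw=0$ for all $g\in H$, that is, $w\in A_R^{-1}(H^\perp)$. There are at most $2^{|X|}$ sets $R$, and each accounts for $|H^\perp|=|G|/|H|$ vectors $w$. □

## 5 The Hard Languages

The alphabet $\Sigma$ consists of:

- *sum letters* $a_{j,g}$ and *key letters* $e_{j,w}$, for $j\in[m]$ and $g,w\in G$;
- an opening bracket $\langle$, and a closing bracket $\rangle_c$ for each *color* $c\in[\ell]$;
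- $\ell$ *flags*.

Thus $|\Sigma|=O(t^{1/m})$. A *header* is a word $e_{1,w_1}\cdots e_{m,w_m}$. A *body* is a possibly empty word of sum letters. Its *sum* is $(g_1,\dots,g_m)\in G^m$, where $g_j$ is the sum of the vectors in its letters of track $j$. A *round* consists of a closing bracket, a header, an opening bracket, and a body, in this order. Flags may appear anywhere.

**Tokens:** We let words act on a small set of tokens. In each round a token tests one term on one track, and the result tells it which node to test next.

A *key* for term $i$ is a tuple $\chi=(\chi_x)_{x\in X_i}$ with $\chi_x$ in the image of $A_x$. Write $\mathrm{key}_i(w)=(A_xw)_{x\in X_i}$. There are two kinds of tokens.

- A *body token* is $(p,\chi,y)$, where $p$ is a node with term $i$, $\chi$ is a key for $i$, and $y\in\mathbb F_2^{X_i}$.
- A *header token* is $(j,p,\chi,p',\chi')$, where $0\le j\le m$ is its *phase* and $p,p'$ are nodes. Each of $\chi,\chi'$ is either $\bot$ or a key for the term of the corresponding node.

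A term has at most $2^{b\kappa}=t^{1/m^2}$ keys, so the number of tokens is $d=O(t^{2/m^2})$.

Letters act as the following partial maps, undefined in all cases not listed. Here $i$ and $i'$ are the terms of $p$ and $p'$.

- A flag fixes every token.
- The letter $a_{j,g}$ acts on body tokens. If $p$ has track $j$, it adds $(g\cdot\chi_x)_{x\in X_i}$ to $y$. Otherwise it fixes the token.
- A closing bracket maps $(p,\chi,\mathrm{out}_i(p'))$ to $(0,p,\chi,p',\bot)$.
- The letter $e_{j,w}$ moves header tokens from phase $j-1$ to phase $j$. If $p$ has track $j$, it requires $\chi=\mathrm{key}_i(w)$ and replaces $\chi$ by $\bot$. If $p'$ has track $j$, it requires $\chi'=\bot$ and replaces $\chi'$ by $\mathrm{key}_{i'}(w)$. Nothing else changes.
- The opening bracket maps $(m,p,\bot,p',\chi')$, for $\chi'\ne\bot$, to $(p',\chi',\mathrm{in}_{i'}(p))$.

Each of these maps is injective. Hence every finite word $v$ induces a partial injection $\tau_v$ on the tokens. Let $\mathrm{col}(v)$ be the set of colors in $v$.

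**The languages:** A flag is *late* in a word if it occurs there and its first occurrence is preceded by a closing bracket. Consider three conditions on $\alpha\in\Sigma^\omega$.

- **(T)** No token can read an entire infinite suffix of $\alpha$.
- **(C)** Exactly $\ell/2$ colors occur infinitely often in $\alpha$.
- **(F)** If $\alpha$ has late flags, then the one that appears first occurs infinitely often.

Let $L$ be defined by all three conditions, and $L^\circ$ by (T) and (C). The negation of (T) is recognized by a Büchi automaton that guesses a position and a token, and (C) and (F) are expressible in LTL. So both languages are ω-regular. The language $L^\circ$ is prefix-independent.

The next lemma is where unambiguity is used. It says that many token maps and many color sets cannot occur together.

**Lemma 4.** *There are $O(t^{1+4/m})$ distinct pairs $(\tau_v,\mathrm{col}(v))$ with $v\in\Sigma^*$.*

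*Proof.* The empty map contributes at most $t$ pairs. Flags affect neither component, so we consider words $v$ without flags for which $\tau_v$ is nonempty. Such a word is a factor of a sequence of rounds. Its brackets cut it into alternating headers and bodies, the first and last of which may be incomplete.

Suppose that a token reads $v$ and has node $(j,i)$ in a body with sum $(g_1,\dots,g_m)$. If an adjacent header contains $e_{j,w}$, then this letter either wrote the token's key or will check it. Consequently,

$$\text{the key is }\mathrm{key}_i(w),\text{ and the body adds }\mathrm{val}(g_j,w)|_{X_i}\text{ to }y. \tag{1}$$

*Case 1: some body of $v$ has both its brackets, and the two adjacent headers together contain a key letter of every track.* Fix such a body, and for each track $j$ fix such a letter $e_{j,w_j}$. If a token reads $v$ and has node $(j,i)$ in this body, then (1) and the rules for brackets give

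$$\mathrm{val}(g_j,w_j)|_{X_i}=\mathrm{in}_i(p^-)+\mathrm{out}_i(p^+),$$

where $p^-$ and $p^+$ are its previous and next nodes. Thus $\mathrm{val}(g_j,w_j)$ satisfies term $i$. By unambiguity, $j$ determines $i$. It then determines $p^-$ and the key, and hence the token at the start of the body. By injectivity, $\tau_v$ is defined on at most $m$ tokens.

There are at most $(d^2+1)^m=O(t^{4/m})$ such maps and at most $t$ color sets. This case contributes $O(t^{1+4/m})$ pairs.

*Case 2: there is no such body.* Then $v$ has at most two brackets, because three consecutive brackets enclose a body and an adjacent complete header. In particular, every header of $v$ is adjacent to every body of $v$. Also, each track has at most one key letter in $v$. Two key letters of track $j$ would lie on opposite sides of a body, in headers covering the tracks $j,\dots,m$ and $1,\dots,j$.

Record the *shape* of $v$, obtained by erasing colors and vectors and replacing each maximal block of sum letters by one symbol. There are $O(1)$ shapes. For each track $j$, record the following as well.

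- If $v$ contains a letter $e_{j,w}$, record $w$, and record $\mathrm{val}(g_j,w)$ for each of the at most two bodies.
- Otherwise $v$ has no complete header, and so has at most one body. Record the component $g_j$ of its sum, if there is a body.

By (1), these records determine $\tau_v$. Each track has $O(|G|)$ possible records, so there are $O(|G|^m)=O(t)$ maps. Since $v$ has at most one closing bracket, this case contributes $O(\ell t)$ pairs. □

**Proposition 1.** *Both $L_\$$ and $L^\circ_\$$ have DFAs with $O(\ell\,t^{1+4/m})$ states.*

*Proof.* The word $uv^\omega$ satisfies (T) exactly when some power of $\tau_v$ is empty. It satisfies (C) exactly when $|\mathrm{col}(v)|=\ell/2$. If $u$ has a late flag, then (F) says that the first such flag occurs in $v$. If $u$ has none, then (F) holds automatically, because every late flag of $uv^\omega$ occurs in $v$.

While reading $u$, the DFA for $L_\$$ stores the set of flags seen and whether a closing bracket has been seen. Once a late flag appears, it stores only that flag. This takes $2t+\ell$ states. After the marker, it stores $(\tau_v,\mathrm{col}(v))$, together with the first late flag of $u$ if there is one and it has not yet occurred in $v$. A sink handles further markers. Lemma 4 gives the bound. The DFA for $L^\circ_\$$ ignores $u$ and the flags. □

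## 6 The Lower Bound

A Büchi automaton for $L$ must rule out a surviving token. We show that, in some rounds, its loops have to block all tracks at once. Lemma 3 then makes each state useful for only a bounded number of headers on average.

**Proposition 2.** *We have*

$$\mathrm{nba}(L)\ge\binom{\ell}{\ell/2}^{2}\frac{t}{2^{m|X|}}\qquad\text{and}\qquad \mathrm{nba}(L^\circ)\ge\binom{\ell}{\ell/2}\frac{t}{2^{m|X|}}.$$

*Proof.* Let $\mathcal B$ be a Büchi automaton for $L$ with $s$ states.

*Loop spaces.* Keep only the transitions of $\mathcal B$ on sum letters, and call the strongly connected components of this graph *components*. For a state $q$, the sums of the closed walks at $q$ in this graph, including the empty walk, are closed under addition. They form a subspace $H_q$ of $G^m$.

Let $q,q'$ lie in one component. Take walks from $q$ to $q'$ and back, with sums $\mathbf g$ and $\mathbf g'$. For $\mathbf z\in H_{q'}$, both $\mathbf g+\mathbf g'$ and $\mathbf g+\mathbf z+\mathbf g'$ belong to $H_q$, so $\mathbf z\in H_q$. Hence all states of a component $D$ have the same space $H_D$. Moreover, all walks from $q$ to $q'$ have their sums in the single coset $\mathbf g'+H_D$.

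Fix a body $\gamma$ with sum zero such that every element of $G^m$ is the sum of a prefix of $\gamma$. By the last observation,

$$\text{a walk that reads }\gamma\text{ inside }D\text{ visits at least }t/|H_D|\text{ states.} \tag{2}$$

Let $H_{D,j}\subseteq G$ be the projection of $H_D$ to track $j$. Say that $D$ *blocks* $\mathbf w=(w_1,\dots,w_m)$ if $H_{D,j}$ blocks $w_j$ for every $j$. By Lemma 3, the number of tuples blocked by $D$ is at most

$$\prod_{j=1}^m\frac{2^{|X|}|G|}{|H_{D,j}|}\ \le\ 2^{m|X|}\frac{t}{|H_D|}. \tag{3}$$

*Test words.* Let $\Phi$ be a set of $\ell/2$ flags, $\phi$ a word listing them, and $C$ a set of $\ell/2$ colors. For $\mathbf w\in G^m$, define

$$\alpha_{\Phi,C,\mathbf w}=\phi\,\Big(\prod_{c\in C}\ \rangle_c\;e_{1,w_1}\cdots e_{m,w_m}\,\langle\;\gamma^s\,\phi\Big)^{\omega}.$$

This word satisfies (C) and has no late flag. Every body has sum zero and so leaves $y$ unchanged. Since $P_i\neq\emptyset$, we always have $\mathrm{in}_i(p^-)\ne\mathrm{out}_i(p^+)$, and no token can read a body together with its two brackets. Hence the word is in $L$.

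Fix an accepting run on each test word. Let $S_{\Phi,C}$ be the set of states that occur infinitely often in the run on $\alpha_{\Phi,C,\mathbf w}$ for at least one $\mathbf w$.

*Each $S_{\Phi,C}$ is large.* Fix $\mathbf w$. While reading $\gamma^s$, the run changes component at most $s-1$ times. So in each round $\nu$, it reads some copy of $\gamma$ inside one component $D_\nu$. We claim that $D_\nu$ blocks $\mathbf w$ for infinitely many $\nu$.

Suppose not. Then for every $\nu$ from some $\nu_0$ on, there is a node $p_\nu=(j_\nu,i_\nu)$ such that $i_\nu$ is free for $(H_{D_\nu,j_\nu},w_{j_\nu})$. Choose all these nodes first. For each $\nu>\nu_0$, Definition 1 then gives $\mathbf g\in H_{D_\nu}$ with

$$\mathrm{val}(g_{j_\nu},w_{j_\nu})|_{X_{i_\nu}}=\mathrm{in}_{i_\nu}(p_{\nu-1})+\mathrm{out}_{i_\nu}(p_{\nu+1}).$$

Insert a closed walk with sum $\mathbf g$ into the run, at the start of the chosen copy of $\gamma$ in round $\nu$. After all these insertions, the run is still accepting.

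In the new word, consider the token

$$\big(p_\nu,\ \mathrm{key}_{i_\nu}(w_{j_\nu}),\ \mathrm{in}_{i_\nu}(p_{\nu-1})\big)$$

at the start of the body of round $\nu>\nu_0$. The body changes its last entry to $\mathrm{out}_{i_\nu}(p_{\nu+1})$. The next closing bracket, header, and opening bracket turn it into the corresponding token for $\nu+1$. This token reads an entire suffix, so $\mathcal B$ accepts a word that violates (T). The claim follows.

Take a round in which $D_\nu$ blocks $\mathbf w$, late enough that the run visits only states that it visits infinitely often. Assign $\mathbf w$ to the component $D=D_\nu$. By (2), $|D\cap S_{\Phi,C}|\ge t/|H_D|$. By (3), at most $2^{m|X|}|D\cap S_{\Phi,C}|$ tuples are assigned to $D$. There are $t$ tuples and the components are disjoint, so

$$|S_{\Phi,C}|\ge t/2^{m|X|}.$$

*The sets $S_{\Phi,C}$ are disjoint.* Suppose that $q\in S_{\Phi,C}\cap S_{\Phi',C'}$. A run witnessing the first membership provides a prefix $u$ of its test word that contains a closing bracket and leads to $q$. It also provides a loop at $q$ through a final state, whose label $v$ has exactly the flags $\Phi$ and the colors $C$. Likewise there is a loop at $q$ whose label $v'$ has exactly the flags $\Phi'$ and the colors $C'$.

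The word $u(vv')^\omega$ is accepted, so (C) gives $C=C'$. The word $uv'v^\omega$ is accepted too. Its late flags are those of $\Phi'\setminus\Phi$, and none of them occurs infinitely often. So (F) gives $\Phi'\subseteq\Phi$, and hence $\Phi=\Phi'$.

Adding the sizes of the sets $S_{\Phi,C}$ proves the first bound. For $L^\circ$, use the same argument with $\Phi=\emptyset$ throughout. □

The alphabet is small enough to be encoded in binary at little cost.

**Lemma 5.** *Let $K\subseteq\Sigma^\omega$ be ω-regular, and suppose that $K_\$$ has a DFA with $n$ states. There is an ω-regular $\widehat K\subseteq\{0,1\}^\omega$ such that $\widehat K_\$$ has a DFA with $O(|\Sigma|^2n)$ states and $\mathrm{nba}(\widehat K)\ge\mathrm{nba}(K)/2$. If $K$ is prefix-independent, then $\widehat K$ can be chosen prefix-independent.*

*Proof.* See Appendix A.3. □

*Proof of Theorem 4.* Apply Lemma 5 to $L$ and $L^\circ$. By Proposition 1, the resulting DFAs have $O(\ell\,t^{1+6/m})$ states, which is at most $t^{1+7/m}$ for large $b$. By Proposition 2 and $\binom{\ell}{\ell/2}\ge t/(\ell+1)$, the two binary languages need at least $t^{3-1/m}$ and $t^{2-1/m}$ Büchi states for large $b$.

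Given $n$, take the largest $b$ with $t^{1+7/m}\le n$. Increasing $b$ by one multiplies $t$ by the constant $2^{mh}$, so $t=\Omega(n^{m/(m+7)})$. The two lower bounds become

$$\Omega\big(n^{(3m-1)/(m+7)}\big)\qquad\text{and}\qquad\Omega\big(n^{(2m-1)/(m+7)}\big).$$

For an even $m>22/\varepsilon$, the exponents exceed $3-\varepsilon$ and $2-\varepsilon$. □

Finally we turn to semigroups. A morphism $\varphi$ from $\Sigma^+$ to a finite semigroup *strongly recognizes* $K$ if every set $\varphi^{-1}(s)\,\varphi^{-1}(s')^\omega$ is contained in $K$ or disjoint from it. The quotient by Arnold's syntactic congruence has this property for every ω-regular $K$ [3]. We use the known close relation between that congruence and the automaton for periods; see, for example, [5] and [7, Section 2].

**Corollary 1.** *For every $\varepsilon>0$ and all sufficiently large $n$, some $K\subseteq\{0,1\}^\omega$ is strongly recognized by a semigroup with at most $n$ elements and has $\mathrm{nba}(K)\ge n^{2-\varepsilon}$.*

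*Proof.* Take $K$ and its DFA from Theorem 4(2). Since $K$ is prefix-independent, two nonempty words $v,v'$ are syntactically congruent exactly when $(xvy)^\omega\in K\iff(xv'y)^\omega\in K$ for all finite $x,y$. The identity $(xvy)^\omega=x(vyx)^\omega$ shows that $(xvy)^\omega\in K$ if and only if $\$vyx\in K_\$$. Hence $q_0\$v=q_0\$v'$ implies that $v$ and $v'$ are congruent, and there are at most $n$ classes. □

## 7 Conclusions and Future Work

In the worst case, converting an $n$-state DFA for $L_\$$ into a Büchi automaton costs $n^{3-o(1)}$ states, and $O(n^3)$ states always suffice. For prefix-independent languages and for strongly recognizing semigroups, the exponent is 2. All three lower bounds hold over two letters, and the cubic construction can be used directly in the learning algorithm of [7].

Our proof determines the exponents but not the lower-order factors. We do not know whether the worst cases are $\Theta(n^3)$ and $\Theta(n^2)$, so the question of [8] remains open in that sharper form. It would also be useful to know whether the cubic bound can be met by limit-deterministic or by unambiguous Büchi automata.

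## A Appendix

### A.1 Proof of Lemma 1

Take the DNF of Theorem 2 for a large $k$, and delete its unsatisfiable terms. Let $N$ be its number of variables and $W$ the least width of an equivalent CNF.

A *certificate* for a falsifying assignment is a set of variables whose values in that assignment already force the DNF to be false. Some falsifying assignment has no certificate of size less than $W$. Otherwise, the clauses that exclude these small certificates would form an equivalent CNF of width less than $W$. By negating variables, we may assume that this assignment is all zeros.

Every term is false on the zero assignment, so every $P_i$ is nonempty. A set that meets every $P_i$ is a certificate for the zero assignment, and so has at least $W$ elements.

Finally, $r\le(2N+1)^k$ and $N\le\mathrm{poly}(k)$. For fixed $m$, the number $2h$ therefore grows at most like $k\log k$, while $W=\Omega(k^2/\mathrm{polylog}\,k)$. For large $k$ we have $W\ge2h$. □

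### A.2 Proof of Lemma 2

Identify $G$, as a vector space over $\mathbb F_2$, with $\mathbb F_{2^b}^{\,h}$. We look for matrices $A_x=\xi_x\zeta_x^{\mathsf T}$ with column vectors $\xi_x,\zeta_x\in\mathbb F_{2^b}^{\,h}$. The image of such a matrix has at most $2^b$ elements.

Treat the entries of all these vectors as indeterminates. For $|R|\ge h$, the polynomial $\det\sum_{x\in R}\xi_x\zeta_x^{\mathsf T}$ has degree at most $2h$. It is nonzero, because we can make $h$ of the summands the diagonal matrix units and the others zero.

The product of these polynomials over all such $R$ is thus a nonzero polynomial of degree at most $2h\cdot2^{|X|}$. Once $2^b$ exceeds this degree, the product is nonzero at some point over $\mathbb F_{2^b}$. That point gives the required maps. □

### A.3 Proof of Lemma 5

Write $\Sigma=\{a_0,\dots,a_{\sigma-1}\}$, and define the morphism $\eta(a_i)=0^i1$. Put $\widehat K=\eta(K)$.

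For binary words $u,v$, the word $uv^\omega$ is in the image of $\eta$ exactly when

$$u=\eta(u')\,0^x,\qquad v=0^y1\,\eta(v')\,0^z$$

for some $u',v'\in\Sigma^*$ with $x+y<\sigma$ and $z+y<\sigma$. In that case,

$$uv^\omega=\eta\big(u'a_{x+y}(v'a_{z+y})^\omega\big).$$

The DFA for $\widehat K_\$$ therefore simulates the given DFA on $u'a_{x+y}\$v'$, and accepts if $z+y<\sigma$ and the letter $a_{z+y}$ would lead to a final state. Besides the simulated state, it stores $y$, the length of the current block of zeros, and one of a constant number of phases. It rejects when a count reaches $\sigma$. This takes $O(\sigma^2n)$ states.

If $K$ is prefix-independent, put $\widehat K=\{0,1\}^*\eta(K)$ instead. This language is prefix-independent. Now $uv^\omega\in\widehat K$ exactly when $v$ has the form above with $z+y<\sigma$ and $(v'a_{z+y})^\omega\in K$. The DFA ignores $u$ and simulates the given DFA on $\$v'$, with the same acceptance rule.

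In both cases, $\alpha\in K$ if and only if $\eta(\alpha)\in\widehat K$. Given a Büchi automaton for $\widehat K$, build one over $\Sigma$ whose transitions on $a$ are its paths on $\eta(a)$. Add one bit to each state to record whether the last such path visited a final state, and make the states with that bit set final. The result recognizes $K$ and has twice as many states. □
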